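# Detecting Spiky Corruption Takes More Than Polylogarithmically Many Adaptive Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

The corrupt states of a Spiky Corrupt Reward MDP can be found by examining the whole state space, whatever the metric. We ask how many rewards must be observed by an agent that chooses adaptively where to look. On a grid with $n$ states, $O(\log n)$ observations reveal corruption of a constant fraction of the states. We prove that a general metric can force $2^{\Omega(\log^{1/3}n)}$ observations. This holds even if the metric is known, a twelfth of the states are corrupt, and each corrupt state has at least twice as many Lipschitz violations as any other state that is not corrupt. The construction also gives, to our knowledge, the first superlogarithmic lower bound for adaptive monotonicity testing on general partial orders, including for Boolean functions. Finally, we show that our bound for spiky corruption cannot be raised to a polynomial: in every metric, almost all states can be classified correctly with $n^{o(1)}$ observations each.

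## 1 Introduction

An agent that optimizes a faulty reward signal may score well while behaving badly. Everitt et al. [2017] model this with Corrupt Reward MDPs (CRMDPs) and show that some assumption on the corruption is needed. Mancuso et al. [2019] assume that the true reward is Lipschitz in a known metric, and that corrupt states violate the Lipschitz condition more than the others do. They call such corruption *spiky* and identify it exactly, for any metric.

Their algorithm reads the reward of every state. Their online variant avoids this by assuming that the corruption is spiky within every trajectory. This leaves open whether spikiness alone makes corruption cheap to notice. Our main result is that it does not.

### 1.1 Problem motivation

A state in a space of size $n$ can be described with $\log n$ bits. A detector meant for large environments should therefore use a number of observations polynomial in $\log n$. On grids with the Manhattan metric this is possible [Chakrabarty and Seshadhri, 2013].

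There is reason to hope for the same in general. A reinforcement learning agent acts on what it has seen, so it can estimate how the reward varies nearby and move toward a suspicious pair of states. The known hard examples for general domains are only proved hard for observers who fix all their observations in advance. A limit on what agents can detect has to allow adaptivity.

### 1.2 Solution motivation

We build a random Lipschitz reward in which a constant fraction of the states belong to *tight* pairs, where the Lipschitz inequality is an equality. Adding one bit of noise to each state can preserve these pairs or break them. The two cases look the same to anyone who has not seen both ends of a tight pair.

The difficulty is to keep the tight pairs hidden from an agent that learns. Our states are tuples of items, and each item has a hidden color. We let the agent learn the colors in every state it visits. The other end of a tight pair, however, is reached by replacing $\ell$ items of color 1 with $\ell$ items of color 0 that have the same value under a public hash function. Finding such a collision takes $2^{\Omega(\ell)}$ color readings, even with unlimited computation.

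Tuples of length about $\ell^2$ make the replacement no larger than the natural fluctuation in the number of ones. Both ends of a tight pair are then ordinary states, and the tight pairs are plentiful. Naming an item takes $O(\ell)$ bits, so $\log n=O(\ell^3)$.

### 1.3 Related Work

Detecting corruption is a case of Lipschitz testing [Jha and Raskhodnikova, 2013], which is closely related to monotonicity testing. All bounds in this section are for a constant distance from the property.

On arbitrary $n$-element partial orders, Fischer et al. [2002] test monotonicity with $O(\sqrt n)$ queries. They show that non-adaptive testers need $n^{\Omega(1/\log\log n)}$ queries for Boolean functions. Yoshida [2026] raises the non-adaptive bound to $n^{1/2-o(1)}$ for real values. We take the device of correlated noise on hidden pairs from these two papers.

The adaptive lower bounds we know of are at most logarithmic in $n$. They include $\Omega(\log n)$ for real values on the line, the hypercube and hypergrids [Fischer, 2004; Blais et al., 2012; Chakrabarty and Seshadhri, 2014]. For Boolean values, the bound of Fischer et al. implies $\Omega(\log n/\log\log n)$. Lange et al. [2025] prove much larger adaptive bounds for two different tasks: producing an exactly Lipschitz repair, and testing under an unknown distribution.

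Our rewards use the extension formulas of McShane [1934], which are also the reward bounds of Mancuso et al. Our Boolean reduction composes with recursive majority, as in hardness amplification [O'Donnell, 2004]. Our upper bound combines decorrelation by conditioning [Montanari, 2008; Raghavendra and Tan, 2012] with the random-walk argument of Arora et al. [2010]. We prove the versions we need.

## 2 Problem statement

A CRMDP has a finite state space $\mathcal S$ of size $n$, a true reward $R:\mathcal S\to\mathbb R$ and an observed reward $C:\mathcal S\to\mathbb R$. The *corrupt* states $\mathcal S_c$ are those with $C\ne R$. The remaining states $\mathcal S_n$ are *non-corrupt*.

Given a metric $d$, a pair $x,y$ is a *violation* if $|C(x)-C(y)|>d(x,y)$. We write $\mathrm{NLV}_A(x)$ for the number of $y\in A$ that form a violation with $x$.

**Definition 1 (Spiky CRMDP with margin).** Let $\Delta=\max\{1,\max_{y\in\mathcal S_n}\mathrm{NLV}_{\mathcal S}(y)\}$. A CRMDP is *spiky with margin* $\gamma\in(0,1]$ if

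1. $\mathcal S_n$ is nonempty,
2. $|R(x)-R(y)|\le d(x,y)$ for all $x,y$,
3. $\mathrm{NLV}_{\mathcal S_n}(x)\ge(1+\gamma)\Delta$ for all $x\in\mathcal S_c$.

This strengthens the definition of Mancuso et al. for the counting measure, which asks only for a strict inequality. A CRMDP with a Lipschitz reward and no corrupt states satisfies it.

**Definition 2 (Lookup algorithm).** A *lookup algorithm* knows $\mathcal S$, $d$ and the dynamics. A *lookup* returns $C(x)$ for a state $x$ of its choice. The algorithm may be randomized and may choose each lookup using the earlier answers. Only lookups are counted.

## 3 Theoretical Results

### 3.1 Hardness of detection

We first define the hard environments. Let $\ell$ be a large multiple of 4, and put
$$k=4^\ell,\qquad m=(100\ell)^2,\qquad D=10m^2.$$
Let $\mathcal T_j$ be the set of $j$-tuples of distinct *items* from $[k]$. Fix the public hash function $h:\mathcal T_\ell\to[k^{\ell-2}]$ given by Lemma 1 in the appendix.

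For $u\in\mathcal T_m$ and an $\ell$-element set $I\subseteq[m]$, let $u_I$ be the subtuple of $u$ at the positions $I$. Define
$$\operatorname{key}(u,I)=\big(\{u_i:i\notin I\},\,h(u_I)\big),\qquad \operatorname{pos}(I)=\sum_{i\in I}i.$$

**Definition 3 (The metric).** The state space is $X\cup Y$, where $X$ is one copy of $\mathcal T_m$ and $Y$ consists of three copies. For $x\in X$ and $y\in Y$ let
$$w(x,y)=\min\{\operatorname{pos}(I)+\operatorname{pos}(J):\operatorname{key}(x,I)=\operatorname{key}(y,J)\},$$
with $w(x,y)=2m^2$ if there is no common key. Set $d(x,y)=D+w(x,y)$. Distinct states on the same side have distance $D$.

All nonzero distances lie in $[D,2D]$, so $d$ is a metric.

**Definition 4 (The rewards).** Draw a uniform coloring $g:[k]\to\{0,1\}$ and an independent fair bit $c_z$ for every key $z$. For $z=(\Theta,v)$, let $j(z)$ be the number of items of color 1 in $\Theta$. Call $z$ *typical* if $|j(z)-(m-\ell)/2|\le\sqrt m$. For $x\in X$ and $y\in Y$ put
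$$\varphi(x)=\min_I\big[m\,j(\operatorname{key}(x,I))+\operatorname{pos}(I)\big],\qquad
\psi(y)=\max_J\big[m\,j(\operatorname{key}(y,J))-\operatorname{pos}(J)\big].$$
The optimizers are unique, and we write $z(x)$ and $z(y)$ for their keys. The first reward is
$$C_0(x)=D+\varphi(x)+c_{z(x)},\qquad C_0(y)=\psi(y)+c_{z(y)}.$$
The second reward $C_1$ is the same, except that $c_{z(x)}$ is replaced by $1-c_{z(x)}$ at each $x\in X$ whose key $z(x)$ is typical.

**Proposition 1 (Main result).** *There is a constant $c>0$ with the following property. For every sufficiently large $n$ there are a metric on $n$ states and two distributions $\mathcal D_0,\mathcal D_1$ over CRMDPs that are spiky with margin 1 in this metric, such that:*

1. *Under $\mathcal D_0$, no state is corrupt.*
2. *Under $\mathcal D_1$, at least $n/12$ states are corrupt, and there are at least $n/12$ disjoint violations.*
3. *For every algorithm making at most $2^{c\log^{1/3}n}$ lookups, the probabilities of reporting corruption under $\mathcal D_0$ and $\mathcal D_1$ differ by $o(1)$.*

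*All rewards and distances are integers of magnitude $O(\log^{4/3}n)$.*

Within this budget an agent does essentially no better than guessing, although the full scan of Mancuso et al. finds every corrupt state. The same bound holds for classifying a given state with at most $n/50$ expected errors over all states, since classifying one random state would distinguish the distributions. All proofs are in the appendix.

### 3.2 Consequences for monotonicity testing

A function on an $N$-element partial order is *$\varepsilon$-far* from monotone if at least $\varepsilon N$ of its values must change to make it monotone. An *$\varepsilon$-tester* knows the order and distinguishes monotone from $\varepsilon$-far functions with success probability $2/3$.

**Proposition 2.** *Each of the following holds on an infinite family of partial orders, for adaptive testers with two-sided error.*

1. *Every $\frac1{24}$-tester for real-valued functions makes $2^{\Omega(\log^{1/3}N)}$ queries.*
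2. *Every $\frac1{12}$-tester for Boolean functions makes $2^{\Omega(\log^{1/14}N)}$ queries.*

The second part shows that Lipschitz testing stays hard when violations are large relative to distances. Take two states $p^+,p^-$ for each element $p$. Set $d(p^+,q^-)=1$ when $p\prec q$, and let all other nonzero distances be 2. For a Boolean function $F$, put $C(p^+)=1+F(p)$ and $C(p^-)=F(p)$. The violations of $C$ are then exactly the violations of monotonicity, although the corruption need not be spiky.

### 3.3 Corruption identification with subpolynomially many lookups

We now show that Proposition 1 cannot hold with $n^{\Omega(1)}$ lookups. The tool is a procedure that finds a violation at a given state.

**Definition 5 (Matcher).** Let $X,Y$ be disjoint sets with $|X|+|Y|=N\ge2$. Let $f:X\cup Y\to\Gamma$ be hidden, where $\Gamma$ is a known finite ordered set. For each pair $(x,y)$, a known rule decides from $f(x)$ and $f(y)$ whether the pair is *violated*. Raising $f(x)$ or lowering $f(y)$ keeps a violated pair violated.

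A *matcher* is a deterministic algorithm that receives $x\in X$, reads values of $f$, and returns either nothing or a $y$ with $(x,y)$ violated. For each $f$, it must return each $y$ for at most one $x$.

For a matching $M$, write $M_X$ for its set of endpoints in $X$.

**Proposition 3.** *Let $L\ge1$ be an integer, let $0<\alpha\le1/2$, and put $\beta=\alpha^{(240L)^L}$. There is a distribution over matchers, each reading at most $2+LN^{2/L}\ln|\Gamma|/\beta$ values, with the following property. For every $f$ and every matching $M$ of violated pairs, all but at most $\alpha N$ elements of $M_X$ are matched with probability at least $\beta$.*

For a CRMDP we take both sides to be copies of $\mathcal S\times\{+,-\}$, with $f(x,\pm)=\pm C(x)$. A pair is violated when its signs agree and its difference in $f$ exceeds its distance. We can forbid a pair by changing its rule. We can exclude a state from the first or second side by giving it the value $-\infty$ or $+\infty$ there.

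An *$\alpha$-search* consists of $\lceil\ln(1/\alpha)/\beta\rceil$ independent matchers. It *succeeds at $x$* if one of them matches a copy of $x$.

> **Algorithm 1: Classifying one state.** All random choices are drawn once and reused. Let $\eta=\gamma^2/400$. The parameters $L,\alpha_1,\alpha_2$ are set in the appendix.
>
> **Score$(x)$**
> 1. For each power of two $p\in[\gamma/(32n),1]$, run $O(\eta^{-2}\log n)$ trials. In each trial, allow every ordered pair independently with probability $p$ and run an $\alpha_1$-search at $x$. Let $\hat\pi_p(x)$ be the fraction of successes.
> 2. Return $\max_p(\hat\pi_p(x)-\eta)/p$.
>
> **Classify$(x)$**
> 1. For each power $t$ of $1+\eta$ in $[1,n]$, run an $\alpha_2$-search at $x$. Keep only states with score above $t$ on the first side, and only states with score at most $t$ on the second. Compute scores when they are needed.
> 2. Report $x$ as corrupt if any search succeeds.

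**Proposition 4.** *Fix $\varepsilon,\gamma\in(0,1]$ and let $n$ be sufficiently large. Suppose that $C$ takes values in a known set of size at most $2^B$, where $B\ge1$. For every metric, Algorithm 1 makes*
$$B^2\,n^{O(\log\log\log n/\log\log n)}$$
*lookups per state. In every CRMDP that is spiky with margin $\gamma$, it misclassifies at most $\varepsilon n$ states in expectation.*

The algorithm does not need to know $\Delta$. It works even when each corrupt state has only two violations in the whole space.

## 4 Practical considerations

### 4.1 Online learning

Proposition 1 holds with any fixed transition function, because a step in the environment reveals one reward. It therefore bounds the number of steps an online agent needs, whatever its memory or exploration strategy. Detection in polylogarithmic time requires a further assumption, such as grid geometry or the trajectory-wise spikiness of Mancuso et al.

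### 4.2 Computation and access

Proposition 4 concerns information only. It assumes that any state can be inspected, and its matchers come from a finite game that we do not know how to solve efficiently. Both bounds are asymptotic and say little about small environments.

## 5 Conclusion

Consider spiky corruption with a fixed margin, a small fixed corrupt fraction, and rewards of polylogarithmic bit length. The worst-case cost of detecting it is larger than every power of $\log n$ and smaller than every positive power of $n$. The lower bound also rules out polylogarithmic adaptive monotonicity testers for general partial orders.

We have not determined the exact rate, and the gap between $2^{\Omega(\log^{1/3}n)}$ and $n^{o(1)}$ is wide. It would also be useful to know which metrics admit polylogarithmic detection. That question matters when the metric is learned, since a metric can separate corrupt from non-corrupt states perfectly and still leave the corruption very hard to find.

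## A Proofs of theoretical results

### A.1 Proof of Proposition 1

Asymptotic statements refer to $\ell\to\infty$. Put $r=\lfloor2^{\ell/5}\rfloor$, so that $r\le k^{1/10}$. For $Q\subseteq[k]$, call a tuple in $\mathcal T_\ell$ *$Q$-heavy* if at least $3\ell/4$ of its entries lie in $Q$.

**Lemma 1.** *For large $\ell$ there is a function $h:\mathcal T_\ell\to[k^{\ell-2}]$ such that:*

*(a) For every $P\subseteq[k]$ with $\big||P|-k/2\big|\le2k^{2/3}$, each hash value is taken by $(1\pm0.01)k^{3/2}$ tuples with all entries in $P$.*

*(b) For every $Q$ with $|Q|\le r$, fewer than $2r$ of the $Q$-heavy tuples share a hash value with another $Q$-heavy tuple.*

*Proof.* Choose $h$ uniformly at random.

In (a), each count is binomial with mean $(1+o(1))(k/2)^\ell/k^{\ell-2}=(1+o(1))k^{3/2}$. By the Chernoff bound it leaves the stated range with probability $\exp(-\Omega(k^{3/2}))$. There are at most $2^kk^\ell$ counts, so (a) holds with probability $1-o(1)$.

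For (b), it suffices to treat $|Q|=r$. The number of heavy tuples is at most
$$T=2^\ell r^\ell k^{\ell/4}\le k^{0.35\ell+0.5}.$$
Suppose (b) fails for $Q$, and take a spanning tree of each class of heavy tuples with a common hash value. Together these trees have at least $r$ edges. So some forest with $r$ edges on the heavy tuples has equal hash values along every edge. A fixed forest has this property with probability $k^{-(\ell-2)r}$. A union bound over $Q$ and the forest gives failure probability at most
$$\big(k\,T^2k^{2-\ell}\big)^r\le k^{(4-0.3\ell)r}=o(1).\qquad\square$$

**Lemma 2.** *Suppose an algorithm adaptively reads at most $r$ values of a uniform coloring $g$. With probability at least $1-2r\,2^{-\ell/4}$, the items it reads do not contain two distinct monochromatic tuples with the same hash value. The two tuples may have different colors.*

*Proof.* Let $Q$ be the set of items read so far, which grows by one item per step. *Mark* a tuple at the step when it becomes heavy if, after that step, another heavy tuple has the same hash value. By Lemma 1(b) applied to the final $Q$, fewer than $2r$ tuples are ever marked.

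When a tuple is marked, exactly $\ell/4$ of its entries are unread. Given the history, it is monochromatic with probability at most $2^{-\ell/4}$. The expected number of marked monochromatic tuples is therefore at most $2r\,2^{-\ell/4}$.

If two distinct tuples inside the final $Q$ share a hash value, the one that became heavy later was marked. If they became heavy together, both were. $\square$

**Step 1: The tight pairs.** The set $I$ defining $\varphi(x)$ maximizes $\sum_{i\in I}(m\,g(x_i)-i)$. These $m$ weights are distinct, and all weights of color 1 exceed all weights of color 0. So $I$ is unique. It selects the first $\ell$ items of color 1 whenever $x$ has that many.

Likewise, the set $J$ defining $\psi(y)$ minimizes $\sum_{i\in J}(m\,g(y_i)+i)$. It is unique and selects the first $\ell$ items of color 0 whenever possible.

The item set of a typical key contains both colors. Hence if $z(x)$ is typical, the tuple removed from $x$ has color 1 throughout. If $z(y)$ is typical, the tuple removed from $y$ has color 0 throughout.

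We claim that
$$\varphi(x)-\psi(y)\le w(x,y),\quad\text{with equality if and only if } z(x)=z(y).\tag{1}$$
We have $0\le\varphi\le m^2$ and $-\ell m\le\psi\le m^2$, so the inequality is strict when there is no common key. Otherwise let $I,J$ attain $w(x,y)$, with common key $z$. Then
$$\varphi(x)\le m\,j(z)+\operatorname{pos}(I),\qquad \psi(y)\ge m\,j(z)-\operatorname{pos}(J),$$
which gives the inequality. Equality forces $I$ and $J$ to be the optimizers, so $z(x)=z=z(y)$. Conversely, if $z(x)=z(y)$, then the optimizers $I,J$ satisfy $\varphi(x)-\psi(y)=\operatorname{pos}(I)+\operatorname{pos}(J)\ge w(x,y)$. This proves (1).

**Step 2: The violations.** Take the function equal to $D+\varphi$ on $X$ and to $\psi$ on $Y$, and add an arbitrary bit at each state. Values on the same side differ by less than $D$, and every value on $X$ exceeds every value on $Y$. By (1) and integrality, $(x,y)$ is a violation exactly when $z(x)=z(y)$, the bit at $x$ is 1, and the bit at $y$ is 0. Every violation exceeds the distance by exactly 1.

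It follows that $C_0$ is Lipschitz, and we take it as its own true reward. The function $R_1=\min(C_0,C_1)$ is also Lipschitz, and we take it as the true reward behind $C_1$.

Write $X_z$ and $Y_z$ for the states on each side whose optimal key is $z$. The corrupt states of $C_1$ form the sets $X_z$ with $z$ typical and $c_z=0$. Its violations are exactly the pairs in $X_z\times Y_z$ for those keys.

**Step 3: The margin.** With probability $1-o(1)$, both color classes have size within $k^{2/3}$ of $k/2$. Assume this, and fix a typical key $z=(\Theta,v)$. Let $\Theta$ have $j$ items of color 1 and $j'$ of color 0.

To form a state of $X_z$, first choose a tuple $a$ of color 1 that avoids $\Theta$ and has $h(a)=v$. By Lemma 1(a) there are $(1\pm0.01)k^{3/2}$ choices. Then order the $m$ items so that the first $\ell$ of color 1 form $a$. This holds for a fraction $1/\prod_{i=1}^\ell(j+i)$ of all orderings. The same count applies to $Y_z$, so
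$$|X_z|=\frac{(1\pm0.01)k^{3/2}m!}{\prod_{i=1}^\ell(j+i)},\qquad
|Y_z|=\frac{3(1\pm0.01)k^{3/2}m!}{\prod_{i=1}^\ell(j'+i)}.$$

Both $j$ and $j'$ are within $\sqrt m$ of $j_0=(m-\ell)/2$, and $\ell\sqrt m/j_0=0.02+o(1)$. With $N_0=k^{3/2}m!/\prod_{i=1}^\ell(j_0+i)$, every typical key therefore satisfies
$$|X_z|=(1\pm0.04)N_0,\qquad |Y_z|=3(1\pm0.04)N_0.$$

Each corrupt state has at least $2.88N_0$ violations with non-corrupt states. Each non-corrupt state has at most $1.04N_0$ violations. So the CRMDP is spiky with margin 1. Since $|Y_z|\ge|X_z|$, there are disjoint violations covering all corrupt states.

**Step 4: The number of corrupt states.** For a uniform $x\in X$, the number of items of color 1 has mean $m/2+o(1)$ and variance at most $m/4$. By Chebyshev's inequality it is within $0.99\sqrt m$ of its mean with probability at least $0.74$. In that case $z(x)$ is typical, because $\ell/2=0.005\sqrt m$.

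The sets $X_z$ for typical $z$ have nearly equal sizes, and their number tends to infinity. Each is corrupt independently with probability $1/2$. Thus, with probability $1-o(1)$, at least $0.36|X|=0.09|\mathcal S|$ states are corrupt.

Let $\mathcal D_0$ be the law of $C_0$. Let $\mathcal D_1$ be the law of $(R_1,C_1)$ conditioned on the two events of probability $1-o(1)$ in Steps 3 and 4. The conditioning changes probabilities by $o(1)$, so we may ignore it in the next step.

**Step 5: Indistinguishability.** Consider an algorithm making at most $r/m$ lookups, and fix its random choices. Call a run *revealing* if it looks up some $x\in X$ and $y\in Y$ with $z(x)=z(y)$ typical.

Fix $g$ and a transcript that is not revealing. Flip $c_z$ for every typical key $z$ that occurs as $z(x)$ for some $x\in X$ in the transcript. This is a bijection from the bit assignments that produce the transcript under $C_0$ to those that produce it under $C_1$. The transcript thus has equal probability in both cases. The total variation distance between the two transcripts is therefore at most the probability of a revealing run under $C_0$.

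A lookup of $C_0$ can be simulated by reading the colors of the state's $m$ items, with the bits $c_z$ as private randomness. The whole run reads at most $r$ colors. In a revealing run, the items read contain a tuple of color 1 and a tuple of color 0 with the same hash value. By Lemma 2 this has probability at most $2r\,2^{-\ell/4}=O(2^{-\ell/20})$.

**Step 6: The size.** The construction has $4|\mathcal T_m|=2^{\Theta(\ell^3)}$ states, and $r/m=2^{\Omega(\ell)}$. Given $n$, take the largest admissible $\ell$ with $4|\mathcal T_m|\le\sqrt n$, so that $\ell=\Theta(\log^{1/3}n)$.

Replace each state by $\lfloor n/(4|\mathcal T_m|)\rfloor$ copies at mutual distance $D$. Fill the fewer than $\sqrt n$ remaining places with states of reward $D$ at distance $2D$ from all others. These extra states are in no violation. The margin and Step 5 are unaffected, and at least $0.09(n-\sqrt n)\ge n/12$ states are corrupt. All rewards and distances have magnitude $O(m^2)=O(\log^{4/3}n)$. $\square$

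### A.2 Proof of Proposition 2

**Real values.** Take the environment of Proposition 1. On $P=\mathcal S\times[4D]$, declare
$$(x,t)\prec(y,\,t+d(x,y))\qquad(x\in X,\ y\in Y)$$
whenever both elements exist. This is a partial order of height two. Put $F(u,t)=C(u)+t$, so that a query to $F$ costs one lookup.

Under $\mathcal D_0$, the function $F$ is monotone. Under $\mathcal D_1$, each of the $n/12$ disjoint violations gives a violated comparison for every $t\le2D$. These comparisons are disjoint, so $F$ is $\frac1{24}$-far from monotone. Since $\log|P|=\Theta(\ell^3)$, part 1 follows.

**Boolean values.** Let $b$ be the indicator of $F\ge2D$. It is monotone under $\mathcal D_0$. Under $\mathcal D_1$, each violation $(x,y)$ gives a comparison violated by $b$, namely the one at $t=2D-C(x)\in[1,D]$.

Let $P'$ be the disjoint union of $P$ and its reversed order. Extend $b$ by $1-b$ on the second copy. This preserves monotonicity and makes $b$ equal to 1 on exactly half of $P'$. Under $\mathcal D_1$ there is a matching $\mathcal M$ of exactly $a|P'|$ violated comparisons, where
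$$a=\frac{\lceil n/12\rceil}{4Dn}=\Theta(\ell^{-4}).$$

Let $e$ be the least integer with $\lambda:=2a(3/2)^e\ge1$. Let $\Phi$ be the recursive majority of three of depth $e$, which has $W=3^e=O(\ell^{11})$ inputs. On the product order $(P')^W$, of size $N$, define
$$G(p_1,\dots,p_W)=\Phi\big(b(p_1),\dots,b(p_W)\big).$$
If $b$ is monotone, so is $G$.

Under $\mathcal D_1$, form a graph on $(P')^W$. Join two tuples if they differ in one coordinate, their entries there form a pair of $\mathcal M$, and that coordinate is pivotal for $\Phi$. Every edge is a comparison violated by $G$.

For a uniform tuple, the inputs to $\Phi$ are independent fair bits. Given its output, a majority gate has two pivotal inputs with probability $3/4$ and none otherwise. The number $V$ of pivotal coordinates is thus generation $e$ of a branching process with offspring mean $3/2$ and variance $3/4$. Hence $\mathbb EV=(3/2)^e$ and $\mathbb EV^2\le2(3/2)^{2e}$.

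Given the bits, each coordinate is an endpoint of $\mathcal M$ independently with probability $2a$. The degree $Z$ of a uniform tuple therefore satisfies $\mathbb EZ=\lambda$ and $\mathbb EZ^2\le\lambda+2\lambda^2$.

Order the edges at random, and keep those that precede all adjacent edges. They form a matching. By Cauchy–Schwarz, its expected size is at least
$$\sum_{uv}\frac1{\deg u+\deg v}\ \ge\ \frac{(\lambda N/2)^2}{N(\lambda+2\lambda^2)}\ \ge\ \frac N{12}.$$
So $G$ is $\frac1{12}$-far from monotone. A query to $G$ costs at most $W$ lookups, and $\log N=O(\ell^{14})$. A tester therefore needs $2^{\Omega(\ell)}/W=2^{\Omega(\log^{1/14}N)}$ queries. $\square$

### A.3 Proof of Proposition 3

This section uses the notation of Definition 5 and none from A.1 or A.2. Put $K=N^{1/L}$. We first treat a random input with a known law.

**Lemma 3.** *Let $S\subseteq X\cup Y$ have size $s\ge1$. Let $(f,M)$ be random, where $M$ is a matching of violated pairs in $S$ and $\mathbb E|M|\ge\alpha s$. Put $\alpha'=\alpha^{80L}$. After reading at most $K^2\ln|\Gamma|/\alpha'$ values, one can choose disjoint* cells *in $S$ such that:*

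- *each cell is a single pair $\{x,y\}$ or has size at most $s/K$;*
- *there is a random matching $M'$ of violated pairs, each inside a cell, with $M'_X\subseteq M_X$ and $\mathbb E|M'|\ge\alpha's$.*

*Proof.* Set
$$\theta=\frac\alpha8,\qquad \rho=\theta^6,\qquad \sigma=\rho^{L/2},\qquad \kappa=\frac{\rho^2\sigma^2}{32K^2}.$$

*Conditioning.* Let $q=\lceil\ln|\Gamma|/(\alpha\kappa)\rceil$, and draw $y_1,\dots,y_q$ independently and uniformly from $S\cap Y$. For every $y$, the chain rule for mutual information gives
$$\sum_{i=1}^q I\big(f(y);f(y_i)\mid f(y_1),\dots,f(y_{i-1})\big)\le\ln|\Gamma|.$$
By averaging, some fixed set $J$ with $|J|<q$ satisfies
$$\sum_{y,y'\in S\cap Y}I\big(f(y);f(y')\mid f|_J\big)\le\alpha\kappa s^2.$$
Read $f|_J$. Since $\rho\ge\alpha^{24}$, this is within the stated budget.

As $|M|\le s/2$, the conditional mean of $|M|$ is at least $\alpha s/2=4\theta s$ with probability at least $\alpha$. By Markov's inequality, the sum of mutual informations under the conditional law exceeds $2\kappa s^2$ with probability at most $\alpha/2$. So, with probability at least $\alpha/2$, the mean is at least $4\theta s$ and the sum is at most $2\kappa s^2$. Fix such an outcome and condition on it. For other outcomes, choose no cells.

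*Thresholds.* Let $t_x$ be the largest value with $\Pr(x\in M_X,\ f(x)\ge t_x)\ge\theta$, if one exists. Let $t_y$ be the smallest value with $\Pr(f(y)\le t_y)\ge\theta$. Let $Z_x$ and $Z_y$ indicate these events, with $Z_x=0$ if $t_x$ does not exist. By Pinsker's inequality, the covariance matrix $\Sigma$ of $(Z_y)_y$ has $\|\Sigma\|_F^2\le\kappa s^2$.

Call $(x,y)$ *suspect* if the values $t_x,t_y$ would violate it. For such a pair, $Z_xZ_y=1$ implies that it is violated and that $x\in M_X$.

Give each pair the *mass* $\Pr((x,y)\in M)$. A pair of $M$ is suspect unless $t_x$ does not exist, $f(x)>t_x$, or $f(y)<t_y$. These exceptions cost at most $\theta$ in expectation per vertex. Thus the suspect pairs have total mass at least $3\theta s$. Call a suspect pair *likely* if $\mathbb EZ_xZ_y\ge\theta^2/2$.

*Case 1: the likely pairs have mass at least $\theta s$.* The masses form a fractional matching in a bipartite graph, so there is a matching of at least $\theta s$ likely pairs. Take these as cells, and let $M'$ contain those with $Z_xZ_y=1$. Then $\mathbb E|M'|\ge\theta^3s/2$.

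*Case 2: the other suspect pairs have mass at least $2\theta s$.* We remove cells one at a time until at least $\theta s$ vertices are gone. Before that point, let $A$ be the matrix of masses of these pairs on the remaining vertices. Its total is at least $\theta s$, and its row and column sums are at most 1.

On the support of $A$ we have $\operatorname{Cov}(Z_x,Z_y)\le-\theta^2/2$. Let $\zeta$ and $\xi$ be the centered vectors $(Z_x)_x$ and $(Z_y)_y$. Then $|\mathbb E\,\zeta^\top A\xi|\ge\theta^3s/2$ and $\mathbb E\|\zeta\|^2\le s/4$. By Cauchy–Schwarz,
$$\operatorname{Tr}(A^\top A\,\Sigma)=\mathbb E\|A\xi\|^2\ge\rho s.$$

Let $t=\lceil\ln K/(2\ln(1/\rho))\rceil$, so that $\rho^{2t}\ge\rho^2/K$ and $N^{-1/(4t)}\ge\sigma$. Since $\operatorname{Tr}\Sigma\le s$, Jensen's inequality in an eigenbasis of $A^\top A$ gives $\operatorname{Tr}((A^\top A)^t\Sigma)\ge\rho^ts$. Hence $\|(A^\top A)^t\|_F^2\ge\rho^{2t}/\kappa$. Some coordinate vector $e_y$ therefore satisfies
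$$\|(A^\top A)^te_y\|^2\ge\frac1u,\qquad\text{where } u=\frac{\kappa s}{\rho^{2t}}\le\frac{\sigma^2s}{32K}\le N.$$

Let $\hat A$ be the symmetric matrix with off-diagonal blocks $A$ and $A^\top$, and put $v_i=\hat A^ie_y$. These vectors are nonnegative and have $\ell_1$ norm at most 1. Their Euclidean norms are non-increasing, from $\|v_0\|=1$ to $\|v_{2t}\|\ge u^{-1/2}$. So $\|v_{i+1}\|\ge\sigma\|v_i\|$ for some $i<2t$.

Normalize $v_i$ and $v_{i+1}$ to unit vectors $a$ and $b$. They lie on opposite sides, have $\ell_1$ norm at most $\sqrt u$, and satisfy $b^\top\hat Aa\ge\sigma$. Set their entries below $\sigma^2/(16\sqrt u)$ to zero. This moves each vector by at most $\sigma/4$ and leaves it at most $16u/\sigma^2$ nonzero entries. The sum $\omega$ of the two truncated vectors satisfies
$$|\operatorname{supp}\omega|\le s/K,\qquad\|\omega\|^2\le2,\qquad\omega^\top\hat A\omega\ge\sigma.$$

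We have $\sum_{p,p'}\hat A_{pp'}\max(\omega_p,\omega_{p'})^2\le4$. Cauchy–Schwarz then gives
$$\sum_{p,p'}\hat A_{pp'}\min(\omega_p,\omega_{p'})^2\ \ge\ \frac{\sigma^2}4\ \ge\ \frac{\sigma^2}8\|\omega\|^2.$$
Write both sides as integrals over the level sets $\{p:\omega_p^2>\tau\}$. Some nonempty level set $S'$ then contains $A$-mass at least $\sigma^2|S'|/16$. Take $S'$ as the next cell.

At the end, let $M'$ consist of the pairs of $M$ inside cells. Then $\mathbb E|M'|\ge\sigma^2\theta s/16$.

Removing the conditioning, the two cases give
$$\mathbb E|M'|\ \ge\ \frac\alpha2\min\Big(\frac{\theta^3}2,\frac{\sigma^2\theta}{16}\Big)s\ \ge\ \alpha's.\qquad\square$$

**Recursion.** Put $\beta_i(\alpha)=\alpha^{(240L)^i}$. Suppose that $S$ is a pair or $1\le|S|\le K^i$, and that $\mathbb E|M|\ge\alpha|S|$. We claim that some matcher on $S$ matches at least $\beta_i(\alpha)|S|$ elements of $M_X$ in expectation, and reads at most $2+iK^2\ln|\Gamma|/\beta_i(\alpha)$ values.

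For a pair, read both values. This also settles $i=0$, since a single vertex contains no violated pair.

Otherwise apply Lemma 3. Call a cell $S'$ *dense* if the conditional expected number of pairs of $M'$ in it is at least $\alpha'|S'|/2$. Dense cells contain at least $\alpha's/2$ pairs in expectation, so their expected total size is at least $\alpha's$.

On input $x$, run the matcher for the dense cell containing $x$, if there is one. That matcher is obtained by induction from the conditional law, with density $(\alpha')^2\le\alpha'/2$. Only one cell is entered per input, and the cells are disjoint, so the result is a matcher. The claim follows from $\alpha'\beta_{i-1}((\alpha')^2)\ge\beta_i(\alpha)$.

**Removing the known law.** Take $i=L$ and $S=X\cup Y$. There are finitely many matchers within the budget, and finitely many pairs $(f,M)$ with $|M|\ge\alpha N$. By the minimax theorem, one distribution over matchers matches at least $\beta N$ elements of $M_X$ in expectation, for every such pair.

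Now take any $(f,M)$. Keep only the pairs whose endpoint in $X$ is matched with probability below $\beta$. If at least $\alpha N$ pairs remained, this submatching would contradict the guarantee just obtained. $\square$

### A.4 Proof of Proposition 4

If no state is corrupt, there are no violations and no state is reported. Assume therefore that $\mathcal S_c$ is nonempty.

Here $N=4n$. Consider any set of allowed violations $(x,y)$ with distinct first states and distinct second states. By Proposition 3, an $\alpha$-search fails at no more than $4\alpha n+\alpha n=5\alpha n$ of their first states in expectation.

Set $\alpha_2=\varepsilon/20$. Let $H$ be the total number of matchers in the $\alpha_2$-searches of Classify, and set $\alpha_1=\varepsilon\eta/(40H)$.

**Scores.** Let $\pi_p(x)$ be the success probability of one trial. Success requires an allowed violation at $x$, so $\pi_p(x)\le p\,\mathrm{NLV}_{\mathcal S}(x)$.

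Put $\Delta'=\lceil(1+\gamma)\Delta\rceil\le n$. For each corrupt state, select $\Delta'$ of its violations with non-corrupt states. Each non-corrupt state is in at most $\Delta$ selected pairs.

Take the $p$ with $\gamma/32<p\Delta'\le\gamma/16$. In a trial, let $M$ consist of the allowed selected pairs that meet no other allowed selected pair. Every corrupt $x$ satisfies
$$\Pr(x\in M_X)\ \ge\ p\Delta'(1-2p\Delta')\ \ge\ p\Delta'(1-\gamma/8)\ \ge\ p\Delta+4\eta,$$
where the last step uses $\Delta\le(1-\gamma/2)\Delta'$.

The search fails at no more than $5\alpha_1n$ elements of $M_X$ in expectation. Hence $\pi_p(x)\ge p\Delta+3\eta$ for all corrupt $x$ outside a set $E$ with
$$|E|\le\frac{5\alpha_1n}{\eta}=\frac{\varepsilon n}{8H}.$$

By Hoeffding's inequality, with probability at least $1-1/n$ every estimate $\hat\pi_p(x)$ is within $\eta$ of its mean. Condition on random choices for which this holds. Every non-corrupt state then has score at most $\Delta$. Every corrupt state outside $E$ has score at least $\Delta+\eta/p\ge(1+\eta)\Delta$.

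**Missed states.** By Hall's theorem, the selected pairs contain a matching that covers $\mathcal S_c$. One threshold satisfies $\Delta\le t<(1+\eta)\Delta$. At this threshold, every pair of the matching whose corrupt state lies outside $E$ is allowed. So at most $|E|+5\alpha_2n$ corrupt states are missed in expectation.

**False reports.** Suppose a non-corrupt $x$ is matched to $y$ at threshold $t$. Then $y$ is corrupt, because non-corrupt states form no violations with each other. The score of $y$ is at most $t$, which is below the score of $x$ and hence below $\Delta$. Thus $y\in E$.

A matcher returns each state at most twice, once for each sign. There are therefore at most $2H|E|$ false reports. For large $n$, the expected number of errors is at most
$$1+|E|+\frac{\varepsilon n}4+2H|E|\ \le\ \varepsilon n.$$

**Lookups.** Write $\Lambda=(240L)^L$. For fixed $\varepsilon$ and $\gamma$, both $H$ and $1/\alpha_1$ are at most $2^{O(\Lambda)}\log n$. Each value read by Classify costs one lookup and one call to Score. The total is therefore at most
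$$B^2n^{4/L}\,(2^\Lambda\log n)^{O(\Lambda)}.$$
Take $L=\lfloor\log\log n/(10\log\log\log n)\rfloor$. Then $\Lambda\le(\log n)^{0.1+o(1)}$, so the last factor is at most $n^{1/L}$ for large $n$. This gives the stated bound. $\square$
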